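# A Separation between Multi-Step RL and Critic Regularization: $k$ Steps Need Exactly $\min\{k,\,H-k+1\}$ Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline RL can be regularized by stopping policy iteration after $k$ steps, or by penalizing the critic and training to equilibrium. Eysenbach et al. (2023) showed that for $k=1$ a suitable critic penalty gives exactly the same policy as early stopping. We show that this connection cannot be extended to a second step, and we determine what each further step costs.

We consider all methods that back up $d$ real numbers per state ("$d$ critics") through arbitrary continuous maps. Conservative Q-learning (CQL) and classifier actor critic have $d=1$. On tabular problems of horizon $H$, reproducing $k\le H$ steps of regularized policy iteration takes exactly $\min\{k,H-k+1\}$ critics. With one critic fewer, the worst-case error in the action probabilities is at least that of a coin flip, even with two actions and deterministic dynamics. We also construct a single MDP on which no coefficient brings CQL close to any of the iterates $2,\dots,H-1$. Finally, we show that a one-critic method that is never worse than two greedy steps must be optimal, and hence unregularized.

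## 1 Introduction

There are two common ways to keep an offline reinforcement learning (RL) algorithm from overfitting. *Multi-step RL* starts at the behavioral policy and stops after $k$ rounds of evaluation and improvement. *Critic regularization* adds a penalty to the critic loss and trains the actor and critic until they reach an equilibrium. Varying $k$, or the penalty, traces a path of policies that starts at behavioral cloning.

Eysenbach et al. (2023) proved that these paths meet at $k=1$. Their proof designs a critic loss, a penalty and an actor objective whose equilibrium is exactly one-step RL. They compare this result to supervised learning, where early stopping and explicit penalties can track each other along the whole path. The comparison suggests that another design might give two-step RL, another three-step RL, and so on.

In this paper, we show that no such designs exist. To cover all losses and penalties at once, we keep only one feature of critic regularization: its TD target reads one number from each next state. We then ask how many numbers per state are needed to reproduce $k$-step RL.

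Our main contribution is the exact answer, $\min\{k,H-k+1\}$ for horizon $H$. For example, when $H=7$:

| steps $k$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge 7$ |
|---|---|---|---|---|---|---|---|
| critics needed | 1 | 2 | 3 | 4 | 3 | 2 | 1 |

One critic suffices after the first step and at convergence, and nowhere in between. There is also no useful approximate version of the connection. Below the threshold, no method predicts $k$-step RL better in the worst case than the uniform policy does.

The obstruction is that $k$-step RL uses several values of the same state. A decision made just before that state uses its latest value. A decision made earlier also depends on its older values, because those determined what the intermediate states chose to do. We show that all of these values can vary independently and that each can decide an action.

## 2 Related Work

One-step and multi-step offline RL were studied by Brandfonbrener et al. (2021) and Gulcehre et al. (2021), and CQL is due to Kumar et al. (2020). The closest work to ours is Eysenbach et al. (2023), whose equivalence realizes the case $k=1$ of our formula. Their extensions change the coefficient and the task specification, but they still concern a single evaluation of the behavioral policy. We are not aware of an earlier lower bound for $k\ge2$.

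Choi et al. (2026) show that two proximal actor steps can reach a point that no single proximal step reaches. Their analysis keeps the critic fixed and compares against one family of actor updates. We allow every statewise actor update, and our separation comes from re-evaluating the policy.

In least squares, early stopping closely tracks ridge regression (Ali et al., 2019). In other supervised problems, implicit regularization cannot be expressed by an explicit regularizer (Dauber et al., 2020; Vardi and Shamir, 2021). Our result is of the second kind, with an obstruction specific to sequential decisions.

Our class of methods is modeled on Bellman closedness (Rowland et al., 2019). That work and Marthe et al. (2023) ask which statistics of the return can be evaluated or optimized by dynamic programming. We instead ask how many statistics are needed to produce a given iterate of an algorithm.

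Counting real-valued messages by a dimension argument goes back to Mount and Reiter (1974) and Abelson (1980). Using the Borsuk–Ulam theorem to bound the error of continuous encoders is the method of DeVore et al. (1989). Chains along which an improvement moves back one state per iteration are a standard device. The new ingredient here is a family of MDPs in which policy iteration sends the largest possible number of independent values through one state.

## 3 Preliminaries

We first fix notation and recall both kinds of regularization. We then define the class of methods used in the analysis.

### 3.1 Notation

We consider finite MDPs of horizon $H$. Each state has a *height* $h\in\{0,\dots,H\}$, the number of decisions that remain. States of height $H$ are *start states*. A state $s$ of height $0$ is terminal and pays a reward $x(s)>0$.

A state $s$ of height $h\ge1$ has successors $s'_1,\dots,s'_n$ of height $h-1$, with repeats allowed. Its *local data* $\ell(s)$ consist of behavioral probabilities $\beta(a\mid s)>0$, rewards $r(s,a)\ge0$, and probabilities $P(l\mid s,a)$ of moving to $s'_l$. The action set and $n\ge2$ are fixed. In the offline setting, this is the empirical MDP of the dataset.

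An MDP is *binary* if there are two actions and action $a\in\{1,2\}$ always leads to $s'_a$. We write $V^\pi$, $Q^\pi$ and $V^*$ for the usual value functions.

We omit discounting. Measuring values at height $h$ in units of $\gamma^h$ removes a discount $\gamma$. It also makes the coefficients below depend on the height, which affects none of the proofs.

### 3.2 Two Kinds of Regularization

**Multi-step RL.** Let $\pi_0=\beta$, $V_j=V^{\pi_j}$ and $Q_j=Q^{\pi_j}$. The output of *$k$-step RL* is $\pi_k$, obtained by iterating one of three rules:

$$
\begin{aligned}
&\text{log rule:}&&\pi_{j+1}(a\mid s)\propto\beta(a\mid s)\,Q_j(s,a),\\
&\text{KL rule:}&&\pi_{j+1}(a\mid s)\propto\beta(a\mid s)\,e^{Q_j(s,a)/\tau},\\
&\text{greedy rule:}&&\pi_{j+1}\text{ takes the first action that maximizes }Q_j(s,\cdot).
\end{aligned}
$$

The log rule maximizes $\mathbb E_\pi[\log Q_j]-\mathrm{KL}(\pi\|\beta)$ and is the improvement step of Eysenbach et al. (2023). The KL rule, with temperature $\tau>0$, is the reverse-KL step of Brandfonbrener et al. (2021).

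**Critic regularization.** Let $y(s,a)=r(s,a)+\mathbb E_{s'}\mathbb E_{a'\sim\pi}[Q(s',a')]$ be the TD target, where a terminal state contributes its reward. For a coefficient $\lambda>0$, CQL and the regularized classifier actor critic of Eysenbach et al. minimize, at each state, the respective losses

$$
\mathbb E_\beta[(Q-y)^2]+\lambda\big(\mathbb E_\pi[Q]-\mathbb E_\beta[Q]\big),
$$

$$
-\mathbb E_\beta\Big[y\log\tfrac{Q}{Q+1}+\log\tfrac1{Q+1}\Big]+\lambda\big(\mathbb E_\pi[\log(Q+1)]-\mathbb E_\beta[\log(Q+1)]\big).
$$

At an *equilibrium*, $Q$ minimizes its loss with $\pi$ and $y$ held fixed, and $\pi$ is supported on the maximizers of $Q$. For the second loss with $\lambda=1$, the equilibrium policy is $\pi_1$ for the log rule.

### 3.3 Methods with $d$ Critics

A Q-function has one entry per action, but the TD target reads only the number $\mathbb E_\pi[Q(s',\cdot)]$ from each next state. We count such numbers.

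**Definition 3.1.** A *method with $d$ critics* consists of continuous maps $F_h$ with values in $\mathbb R^d$ and arbitrary maps $G_h$. On an MDP, it sets $z(s)=F_0(x(s))$ at terminal states. At a state of height $h\ge1$, it sets

$$
z(s)=F_h\big(\ell(s),z(s'_1),\dots,z(s'_n)\big),\qquad
\pi(\cdot\mid s)=G_h\big(\ell(s),z(s'_1),\dots,z(s'_n)\big).
$$

The maps need only be defined on inputs that can occur. A method with one critic is *monotone* if, on binary MDPs, $z(s)$ is nondecreasing in $z(s'_1)$ and $z(s'_2)$, and $\pi(1\mid s)$ is nondecreasing in $z(s'_1)$.

The maps may be designed with knowledge of $k$, $H$ and the rule, and $z$ need not resemble a return. The $d$ critics may be trained jointly or one after another. Tabular soft value iteration (Geist et al., 2019) and implicit Q-learning (Kostrikov et al., 2022) have one critic. So do the two methods above.

**Lemma 3.2.** *For every $\lambda>0$, CQL and regularized classifier actor critic each have a unique equilibrium policy. This policy is the output of a monotone method with one critic.*

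## 4 A Separation between Multi-Step RL and Critic Regularization

For $1\le k\le H$, let

$$m=\min\{k,\;H-k+1\}.$$

This section shows that $m$ critics are necessary and sufficient for $k$-step RL. The lemmas are proved in Appendix A. We start with sufficiency.

**Lemma 4.1.** *For the log and KL rules, some method with $m$ critics outputs $\pi_k$ on every MDP of horizon $H$. Moreover, $\pi_j=\pi_H$ for all $j\ge H$.*

The next lemma is the main construction. It shows that $k$-step RL can control $m$ separate decisions through one state $b$. We say that a state is *below* $b$ if it can be reached from $b$ in one or more steps.

**Lemma 4.2.** *Fix any of the three rules, $2\le k\le H-1$ and $\varepsilon\in(0,\frac12)$. There are binary MDPs $M_u$ of horizon $H$, indexed by $u=(u_0,\dots,u_{m-1})\in[-1,1]^m$, with a state $b$, start states $s_0,\dots,s_{m-1}$, and constants $X_0,\dots,X_{m-1}>0$, such that:*

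*(a) Only terminal rewards are nonzero. Only the terminal rewards below $b$ depend on $u$, and they do so continuously. The set of states below $b$ can be entered only through $b$.*

*(b) After action 1 at $s_i$, every return is at most $\varepsilon X_i$. After action 2, every return is at most $X_i$, and $b$ cannot be reached.*

*(c) If $u_i=1$, then $\pi_k(1\mid s_i)\ge1-\varepsilon$. If $u_i=-1$, then $\pi_k(1\mid s_i)\le\varepsilon$ and $V_k(s_i)\ge(1-\varepsilon)X_i$.*

*Proof sketch.* We use $k-1$ layers to make the values $V_0(b),\dots,V_{k-1}(b)$ independently adjustable. Each decision placed between $b$ and a start state exposes one older value of $b$ to that start state. There is room for $H-k$ such decisions, so $\min\{k,H-k+1\}$ values are exposed.

Our main result follows from these two lemmas.

**Theorem 4.3.** *Fix the log rule, or the KL rule with any temperature, and let $1\le k\le H$. A method with $m$ critics reproduces $k$-step RL exactly on all MDPs of horizon $H$. In contrast, let $\pi$ be the output of any method with $1\le d<m$ critics, and let $\varepsilon>0$.*

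*(i) There is a binary MDP of horizon $H$ with a start state $s$ at which*

$$|\pi(1\mid s)-\pi_k(1\mid s)|\ge\tfrac12-\varepsilon.$$

*(ii) There is a binary MDP of horizon $H$ with a start state $s$, all of whose returns lie in an interval $(0,X]$, at which*

$$|V^\pi(s)-V_k(s)|\ge\big(\tfrac12-\varepsilon\big)X.$$

*Statements (i) and (ii) also hold for the greedy rule.*

*Proof.* The first claim is Lemma 4.1. If $1\le d<m$, then $2\le k\le H-1$, so Lemma 4.2 applies; we may assume $\varepsilon<\frac12$. The vector $z(b)$ computed on $M_u$ is a continuous function of $u$.

The Borsuk–Ulam theorem states that a continuous map from the boundary of $[-1,1]^m$ to $\mathbb R^d$, with $d<m$, takes the same value at some pair of points $u$ and $-u$. Take such a pair for $z(b)$. After possibly exchanging the two points, we have $u_i=1$ for some $i$.

By (a) and induction on the height, $z$ agrees on $M_u$ and $M_{-u}$ at every state that is not below $b$. Hence $\pi(1\mid s_i)$ is the same on both MDPs. By (c), the two values of $\pi_k(1\mid s_i)$ differ by at least $1-2\varepsilon$. This proves (i).

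The method also behaves identically on both MDPs after action 2 at $s_i$. By (b), its two returns from $s_i$ therefore differ by at most $\varepsilon X_i$. By (b) and (c), $V_k(s_i)$ is at most $2\varepsilon X_i$ on $M_u$ and at least $(1-\varepsilon)X_i$ on $M_{-u}$. One of the two errors is thus at least $(\frac12-2\varepsilon)X_i$. Replacing $\varepsilon$ by $\varepsilon/2$ proves (ii). ∎

The constant in (i) is optimal, because the uniform policy is within $\frac12$ of every two-action policy. The best worst-case error on binary MDPs therefore stays at $\frac12$ as critics are added, and drops to $0$ at $d=m$. In particular, two-step RL already escapes every one-critic method at horizon three.

**Limitations.** The analysis is tabular and concerns equilibria, so it says nothing about a run of CQL that is itself stopped early. The log and KL rules are anchored at $\beta$, and we do not treat rules anchored at the previous iterate. Some regularity of $F_h$ is necessary, since a discontinuous map can interleave the digits of several numbers. Finally, Lemma 4.2 uses very small behavioral probabilities and widely separated rewards. Theorem 4.5 shows that exact equivalence fails without these features.

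### 4.1 Extensions of the Analysis

We consider three ways in which one might try to avoid Theorem 4.3. The proofs are in Appendix B.

*First*, one could tune the method separately on each MDP. For monotone methods this does not help, because one MDP defeats all of them.

**Theorem 4.4.** *Fix any of the three rules, $H\ge3$ and $\varepsilon>0$. There is a single binary MDP of horizon $H$ on which every monotone method with one critic satisfies*

$$\max_s|\pi(1\mid s)-\pi_k(1\mid s)|\ge\tfrac12-\varepsilon\qquad\text{for all }k=2,\dots,H-1.$$

By Lemma 3.2, this covers the entire regularization paths of CQL and classifier actor critic. For the log rule, the latter path passes exactly through $\pi_1$ on this MDP and stays far from every later iterate before $\pi_H$.

*Second*, one could restrict attention to benign problems, such as those with a nearly uniform behavioral policy and nearly equal rewards.

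**Theorem 4.5.** *Fix the log or KL rule and $2\le k\le H-1$. Keep the transition graph of Lemma 4.2, and treat its terminal rewards and behavioral probabilities as free parameters. No method with fewer than $m$ critics outputs $\pi_k$ throughout any nonempty open set of parameters.*

*Third*, one could ask only for a return at least as high as that of two-step RL. Unregularized RL achieves this with one critic, and the next result shows that essentially nothing else does. We say that an MDP *has returns in* an interval if the total reward of every possible trajectory, from every state, lies in that interval.

**Theorem 4.6.** *Let $\varepsilon\ge0$, and let $V_2$ refer to the greedy rule. Suppose that a method with one critic satisfies $V^\pi\ge V_2-\varepsilon$ at every state of every MDP of horizon $H$ with returns in $(0,1)$. Then*

$$V^\pi\ge V^*-9H\varepsilon$$

*at every state of every MDP of horizon $H$ with returns in $(4H\varepsilon,\,1-4H\varepsilon)$.*

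With $\varepsilon=0$, such a method must fully optimize the empirical MDP, which is what regularization is meant to prevent. Two-step RL itself meets the return requirement, yet it can lose nearly the whole optimal return at horizon three (Lemma A.1). The theorem also fails if $V_2$ is replaced by $V_1$, because greedy one-step RL has one critic and can be far from optimal.

## 5 A Numerical Example

The obstruction for $k=2$ can be checked by hand. Use the greedy rule and a uniform behavioral policy. Write $[A,B]$ for a choice between $A$ and $B$, and let a number denote a sure reward. Compare the states

$$A=[1,11],\qquad B=[9,9].$$

Their values $(V_0,V_1)$ are $(6,11)$ and $(9,9)$. We place each of them, as $Z$, in two contexts.

| context | two-step RL when $Z=A$ | two-step RL when $Z=B$ |
|---|---|---|
| $[Z,10]$ | moves toward $Z$, since $11>10$ | takes $10$, since $9<10$ |
| $[[Z,7],8]$ | takes $8$, since $7<8$ | moves toward $Z$, since $9>8$ |

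In the second row, the first improvement step compares $V_0(Z)$ with $7$. This gives $V_1([A,7])=7$ and $V_1([B,7])=9$.

Two-step RL thus prefers $A$ from one step away and prefers $B$ from two steps away. A monotone critic must satisfy $z(A)\le z(B)$ or $z(A)\ge z(B)$. In the first case it errs by at least $\frac12$ in some cell of the first row, and in the second case it does so in the second row. This applies to CQL with every coefficient.

## 6 Conclusion

Reproducing $k$ steps of regularized policy iteration takes exactly $\min\{k,H-k+1\}$ critics, and fewer critics give no worst-case approximation at all. The equivalence of Eysenbach et al. (2023) therefore occurs at the only step between behavioral cloning and convergence where a one-critic equivalence is possible. Whether the regularization provided by the intermediate steps is statistically useful on natural problems remains open.

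# Appendices

## A Proofs

### A.1 Proof of Lemma 3.2

The critic minimizers below are computed as in Kumar et al. (2020) and Eysenbach et al. (2023). Truncated policies of a similar form appear in Xu et al. (2023).

Fix a state. Write $y_a,\beta_a,\pi_a,Q_a$ for its entries, and let $z=\mathbb E_\pi[Q]$. Setting derivatives to zero gives, for the two losses respectively,

$$
Q_a=y_a-\frac\lambda2\Big(\frac{\pi_a}{\beta_a}-1\Big),
\qquad
Q_a=\frac{y_a\beta_a}{(1-\lambda)\beta_a+\lambda\pi_a}.
$$

In the second case, a minimizer exists exactly when the denominator is positive. The actor's condition is that $Q_a\le z$ for all $a$, with equality when $\pi_a>0$. These conditions are equivalent to

$$
\pi_a=\beta_a\Big[1+\frac2\lambda(y_a-z)\Big]_+,
\qquad
\pi_a=\beta_a\Big[1+\frac1\lambda\Big(\frac{y_a}{z}-1\Big)\Big]_+,
$$

respectively, together with $\sum_a\pi_a=1$.

In both cases the sum is continuous, nondecreasing in each $y_a$, and strictly decreasing in $z$ wherever it is positive. It is at least $1$ at $z=\min_ay_a$ and at most $1$ at $z=\max_ay_a$. So there is a unique root $z$. It is positive, continuous in $(\beta,y)$, and nondecreasing in $y$.

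Since $y_a=r(s,a)+\sum_lP(l\mid s,a)z(s'_l)$, induction on the height gives a unique equilibrium of the form in Definition 3.1. With two actions, raising $y_1$ cannot lower $z$, so it cannot raise the probability of action 2. The method is therefore monotone. ∎

### A.2 Proof of Lemma 4.1

The value $V_j(s)$ is a continuous function of $\ell(s)$ and of the successors' values $V_j$ and, if $j\ge1$, $V_{j-1}$. This function is the same for all $j\ge1$. Induction on the height $h$ of $s$ therefore gives

$$V_j(s)=V_h(s)\qquad\text{for all }j\ge h.\tag{1}$$

In particular, $\pi_j=\pi_H$ for $j\ge H$.

For $h\le H-1$, let $J_h=\{j:\max(0,k-H+h)\le j\le k-1\}$. At a state of height $h$, store the values whose indices lie in $\{\min(j,h):j\in J_h\}$. There are at most $k$ such indices. They lie in $[h-(H-k),h]$, so there are also at most $H-k+1$ of them.

By (1), the stored values determine $V_j(s)$ for every $j\in J_h$. If $j\in J_h$, then $J_{h-1}$ contains $j$ and, when $j\ge1$, also $j-1$. So the stored values satisfy a continuous recursion. Finally, $\pi_k(\cdot\mid s)$ requires only the successors' values $V_{k-1}$, and $k-1$ belongs to every $J_h$. ∎

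### A.3 Proof of Lemma 4.2

We use the following notation.

- A *padding state* has zero rewards, uniform $\beta$, a fixed choice of $P$, and the same state in every successor slot. All its values $V_j$ equal those of its successor.
- $\langle x\rangle_h$ is a stack of $h$ padding states on a terminal state with reward $x$. We drop $h$ when it is clear.
- $[A,B;p]$ is a new state with zero rewards. Action 1 has behavioral probability $p$ and leads to $A$, and action 2 leads to $B$. Padding is inserted to equalize heights.
- $cA$ is a fresh copy of $A$ and the states below it, with all rewards multiplied by $c>0$. For the log and greedy rules, $V_j(cA)=cV_j(A)$.

**Step 0: a state whose value appears late.**

**Lemma A.1.** *Fix the log or greedy rule, $h\ge0$ and a tolerance $\eta\in(0,\frac12)$. There is a state $Y_h$ of height $h$, with terminal rewards in $(0,1]$, such that $V_j(Y_h)\le\eta$ for $j<h$ and $V_j(Y_h)\ge1-\eta$ for $j\ge h$. For the greedy rule, $V_j(Y_h)=1$ for $j\ge h$, and ties occur only at padding states.*

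*Proof.* Take $Y_0=\langle1\rangle$. For $h\ge1$, take $Y_h=[Y_{h-1},\langle p^2\rangle;p]$, where $p$ is small and $Y_{h-1}$ is built with tolerance $p^3$. Then $V_0(Y_h)\le p+p^2$.

For $1\le j<h$, we have $V_{j-1}(Y_{h-1})\le p^3$. The greedy policy $\pi_j$ takes action 2, and the log rule takes action 1 with probability at most $p^2/(1-p)$. In both cases, $V_j(Y_h)\le p^2+p^2/(1-p)$.

For $j\ge h$, both $V_{j-1}(Y_{h-1})$ and $V_j(Y_{h-1})$ are at least $1-p^3$. The greedy policy takes action 1, and the log rule takes action 2 with probability at most $p/(1-p^3)$. A small enough $p$ gives all the claims. ∎

Steps 1 and 2 construct a state $b$ of height $k-1$ that satisfies (a). For each $i<m$, they also construct a state $t_i$ of height $k-1+i\le H-1$ and a constant $\theta_i>0$ such that

$$
V_{k-1}(t_i)\ge\kappa\,\theta_i\ \text{ if }u_i=1,
\qquad
V_{k-1}(t_i)\le\theta_i/\kappa\ \text{ if }u_i=-1.\tag{2}
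$$

For the log rule we obtain $\kappa=2/\varepsilon$. For the greedy rule, some $\kappa>1$ is enough.

**Step 1: the log rule.** The idea is to choose a regime in which the update is linear in the logarithms of the values. Write $v_j=V_j(A)$. The state $C=[A,\langle e\rangle;p]$ satisfies

$$
V_0(C)=pv_0+(1-p)e,\qquad
V_{j+1}(C)=\frac{p\,v_jv_{j+1}+(1-p)e^2}{p\,v_j+(1-p)e}.\tag{3}
$$

For a large number $L$, define the chain

$$c_0=\langle L^{y_0}\rangle,\qquad c_h=[c_{h-1},\langle L^{y_h}\rangle;L^{-a_h}]\quad(1\le h\le k+m-2).$$

Given the constants $a_h>0$, define affine functions of the vector $y$ by

$$
w_{0,j}=y_0,\qquad w_{h,0}=y_h,\qquad w_{h,j+1}=w_{h-1,j}+w_{h-1,j+1}-a_h-y_h.\tag{4}
$$

By induction, $w_{h,j}=w_{h,h}$ for $j\ge h$, so there are only finitely many such functions. We require that, for all $h\ge1$ and $j\ge0$,

$$
w_{h-1,j}-a_h<y_h,\qquad w_{h-1,j}+w_{h-1,j+1}-a_h>2y_h.\tag{5}
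$$

To satisfy these inequalities at a point $\bar y$, start with $\bar y_0=0$. Successively choose $B_h>\max_j|w_{h-1,j}(\bar y)|$, and set $a_h=8B_h$ and $\bar y_h=-6B_h$. Then (5) holds at $\bar y$, and hence with a uniform margin on a compact neighborhood $N$ of $\bar y$.

We now apply (3) inductively in $h$. The first inequality in (5) makes $pv_j$ negligible compared with $e$. The second makes $e^2$ negligible compared with $pv_jv_{j+1}$. Therefore

$$V_j(c_h)/L^{w_{h,j}(y)}\to1\quad\text{as }L\to\infty,\text{ uniformly on }N.\tag{6}$$

Next, the affine map $(y_0,\dots,y_h)\mapsto(w_{h,0},\dots,w_{h,h})$ is a bijection. This is clear for $h=0$. For $h\ge1$, its output determines $y_h=w_{h,0}$. It then determines $w_{h-1,h-1}$, because $w_{h,h}=2w_{h-1,h-1}-a_h-y_h$. Equation (4) then gives $w_{h-1,h-2},\dots,w_{h-1,0}$ in turn. By induction, these determine $y_0,\dots,y_{h-1}$.

Set $b=c_{k-1}$ and $t_i=c_{k-1+i}$, and freeze $y_h=\bar y_h$ for $h\ge k$. Since $i\le m-1\le k-1$, we can apply the last equation of (4) $i$ times to get

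$$
o_i:=w_{k-1+i,\,k-1}=\text{const}+\sum_{l=0}^{i}\binom il\,w_{k-1,\,k-1-l}.
$$

This system is triangular with unit diagonal. So the affine map $(y_0,\dots,y_{k-1})\mapsto(o_0,\dots,o_{m-1})$ is onto $\mathbb R^m$.

For small $\delta>0$, there is therefore an affine map $y(u)$ from the cube into $N$ that changes only $y_0,\dots,y_{k-1}$ and satisfies $o_i(y(u))=o_i(\bar y)+\delta u_i$. Put $\theta_i=L^{o_i(\bar y)}$. By (6), property (2) holds with $\kappa=2/\varepsilon$ once $L$ is large.

**Step 2: the greedy rule.** Let $x=(x_0,\dots,x_{k-1})$ range over a small compact neighborhood of $\bar x=(1,\dots,k)$. Use Lemma A.1 with $\eta=2^{-k}/k$, and define

$$c_0=\langle x_0\rangle,\qquad c_h=[c_{h-1},\,x_hY_{h-1};\tfrac12]\quad(1\le h\le k-1),\qquad b=c_{k-1}.$$

The value $V_0(c_h)$ is linear in $x$ with nonnegative coefficients, and the coefficient of $x_0$ is $2^{-h}$. We claim that $V_j(c_h)=x_{\min(j,h)}$ for $j\ge1$. This holds for $h=0$. For the induction step there are two cases.

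- If $1\le j<h$, then $V_{j-1}(c_{h-1})\ge2^{1-h}x_0>\eta x_h\ge V_{j-1}(x_hY_{h-1})$. So $\pi_j$ takes action 1 and obtains $x_j$.
- If $j\ge h$, then $V_{j-1}(c_{h-1})=x_{h-1}<x_h=V_{j-1}(x_hY_{h-1})$. So $\pi_j$ takes action 2 and obtains $x_h$.

The inequality in the first case, with $j=1$, also gives $V_0(b)\le V_0(c_1)=(x_0+x_1)/2<x_1$. Hence $V_0(b)<\dots<V_{k-1}(b)$, and the vector of these values is an invertible linear function of $x$.

Let $\bar v_j$ be the value of $V_j(b)$ at $\bar x$. For small $\delta>0$, choose an affine map $x(u)$ from the cube into the neighborhood such that

$$V_{k-1-i}(b)=\bar v_{k-1-i}+\delta u_i\qquad(i<m).$$

Now fix $i$ and let $j=k-1-i$. Choose constants $\bar v_j<e_1<\dots<e_{i+1}<\bar v_j+\delta$. Define $T_0=b$ and $T_l=[T_{l-1},\langle e_l\rangle;\frac12]$ for $1\le l\le i$. Induction on $l$ gives the following.

- If $u_i=1$, then $V_{j'}(T_l)=V_{j'}(b)\ge\bar v_j+\delta$ whenever $j+l\le j'\le k-1$. Indeed, for $l\ge1$ we have $V_{j'-1}(T_{l-1})>e_l$, so $\pi_{j'}$ takes action 1.
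- If $u_i=-1$, then $V_j(T_0)=\bar v_j-\delta$, and $V_{j+l}(T_l)=e_l$ for $l\ge1$. Indeed, $V_{j+l-1}(T_{l-1})<e_l$, so $\pi_{j+l}$ takes action 2.

So (2) holds with $t_i=T_i$, $\theta_i=e_{i+1}$ and some $\kappa>1$.

**Step 3: the start states.** This step applies to both the log and greedy rules. Let $R$ bound all the rewards used so far, over all $u$. Take $Y_k$ from Lemma A.1 with a tolerance $\eta'\le\min\{\varepsilon/2,\ \varepsilon\min_i\theta_i/R\}$. Its height is $k\le H-1$. Define

$$X_i=\frac{\theta_i}{V_{k-1}(Y_k)},\qquad s_i=[t_i,\,X_iY_k;\tfrac12],$$

with both successors padded to height $H-1$. Property (a) holds by construction. Property (b) holds because $X_i\ge\theta_i/\eta'\ge R/\varepsilon$.

At $s_i$, the two values of $Q_{k-1}$ are $V_{k-1}(t_i)$ and $\theta_i$. By (2), $\pi_k(1\mid s_i)$ is at least $1-\varepsilon/2$ when $u_i=1$, and at most $\varepsilon/2$ when $u_i=-1$. In the latter case,

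$$V_k(s_i)\ge(1-\varepsilon/2)^2X_i>(1-\varepsilon)X_i.$$

So (c) holds with uniform slack.

**Step 4: the KL rule.** Use the family built for the greedy rule. The values $V_0$ do not depend on the rule. Every other value used to verify (c) was computed from earlier ones, either through a padding state or through a strict comparison. There are finitely many such comparisons, and their margins are bounded below uniformly on the relevant face $u_i=\pm1$. The rewards are bounded, and the behavioral probabilities are fixed and positive.

As the temperature tends to zero, induction over this computation shows that the KL probabilities and values converge uniformly to the greedy ones. So (c) holds at some temperature $\tau_0>0$. Multiplying all rewards and all $X_i$ by $\tau/\tau_0$ gives the same policies at temperature $\tau$. ∎

## B Proofs of the Extensions

### B.1 Proof of Theorem 4.4

For $2\le k\le H-1$ we have $m\ge2$, so we can set $u=(1,-1,0,\dots,0)$ in Lemma 4.2. Take the disjoint union of $M_u$ and $M_{-u}$ over all these $k$.

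Fix $k$ and a monotone method. Suppose first that $z(b)$ is no larger on $M_u$ than on $M_{-u}$. By monotonicity, the same holds at the first successor of $s_0$. At the second successor, $z$ does not depend on $u$. So $\pi(1\mid s_0)$ is no larger on $M_u$ than on $M_{-u}$.

However, $\pi_k(1\mid s_0)$ is at least $1-\varepsilon$ on $M_u$ and at most $\varepsilon$ on $M_{-u}$. One of the two errors is therefore at least $\frac12-\varepsilon$. If instead $z(b)$ is larger on $M_u$, the same argument applies at $s_1$ with the two MDPs exchanged. ∎

### B.2 Proof of Theorem 4.5

Let $\xi$ collect the terminal rewards below $b$, and let $\zeta$ collect the other parameters. The map

$$\Phi(\xi,\zeta)=\big(\pi_k(1\mid s_i)\big)_{i<m}$$

is real analytic on the parameter domain, which is open and connected. The MDPs $M_u$ have parameters $(\xi(u),\zeta_0)$ for a fixed $\zeta_0$.

The Poincaré–Miranda theorem states that a continuous map $f:[-1,1]^m\to\mathbb R^m$ has a zero if, for each $i$, $f_i\le0$ on the face $u_i=-1$ and $f_i\ge0$ on the face $u_i=1$. Together with Lemma 4.2(c), it shows that the image of $\Phi(\cdot,\zeta_0)$ contains $[\varepsilon,1-\varepsilon]^m$.

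By Sard's theorem, the critical values of a smooth map have measure zero. So some $m\times m$ minor of $\partial\Phi/\partial\xi$ is nonzero somewhere. Being analytic, this minor is nonzero on a dense set.

By the inverse function theorem, every nonempty open set of parameters then contains an $m$-dimensional cube on which $\zeta$ is constant and $\Phi$ is injective. By the Borsuk–Ulam theorem, a method with fewer than $m$ critics has the same $z(b)$ at two distinct points of this cube. At those two points it outputs the same policy at every $s_i$, whereas $k$-step RL does not. ∎

### B.3 Proof of Theorem 4.6

Call a state *simple* if all its successors have the form $\langle x\rangle$. At a simple state, $Q_0=Q^*$, so $V_1=V_2=V^*$. Consequently, $V_2=V^*$ at every state whose successors are simple.

Write $\phi_h(x)=z(\langle x\rangle_h)$, which is continuous in $x$. All auxiliary states below have returns in $(0,1)$, and each can be completed to an MDP of horizon $H$ by padding above it.

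**Step 1: on simple states, $z$ nearly determines $V^*$.** Let $s$ and $\hat s$ be simple states of the same height $h\le H-1$, with $z(s)=z(\hat s)$. We claim that $|V^*(s)-V^*(\hat s)|\le4\varepsilon$.

Write their optimal values as $\theta\pm\Delta/2$, with $\Delta\ge0$. Above each of them, place a state with zero rewards at which action 1 leads to it and all other actions lead to $\langle\theta\rangle_h$. Give the two new states the same local data. The method takes action 1 with the same probability $g$ at both.

Two-step RL is optimal at both new states. The hypothesis therefore gives $(1-g)\Delta/2\le\varepsilon$ and $g\Delta/2\le\varepsilon$. Adding these inequalities gives $\Delta\le4\varepsilon$.

**Step 2: a simple state looks like a sure reward.** Let $s$ be a simple state of height $h\le H-1$, with $v=V^*(s)\in(4\varepsilon,1-4\varepsilon)$. We claim that $z(s)=\phi_h(x)$ for some $x$ with $|x-v|\le4\varepsilon$.

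Choose $\delta>4\varepsilon$ with $v\pm\delta\in(0,1)$. By Step 1, $\phi_h(x)-\phi_h(x')$ is nonzero on the convex set $\{(x,x')\in(0,1)^2:x-x'>4\varepsilon\}$, so it has constant sign there. Hence $\phi_h(v)$ lies strictly between $\phi_h(v-\delta)$ and $\phi_h(v+\delta)$.

Now deform $s$ continuously into $\langle v\rangle_h$. First, as $t$ goes from $1$ to $0$, replace its rewards $r$ by $tr$ and each successor's reward $x_l$ by $tx_l+(1-t)v$. Then move $\beta$ and $P$ linearly to those of a padding state. Every state on this path is simple, has returns in $(0,1)$, and has optimal value $v$.

By Step 1, $z$ never equals $\phi_h(v\pm\delta)$ along the path. So $z(s)$ also lies between these two numbers. The intermediate value theorem gives an $x$ with $\phi_h(x)=z(s)$, and Step 1 gives $|x-v|\le4\varepsilon$.

**Step 3: induction on the height.** Fix an MDP with returns in $(4H\varepsilon,1-4H\varepsilon)$. We assign to each state $s$ of height $h$ a number $x(s)$ such that

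$$
|x(s)-V^*(s)|\le4h\varepsilon,\qquad V^\pi(s)\ge x(s)-5h\varepsilon,\tag{7}
$$

and such that $z(s)=\phi_h(x(s))$ if $h<H$. At a terminal state, its reward has these properties.

For $h\ge1$, form a simple state $\tilde s$ from $s$ by replacing each successor $s'_l$ with $\langle x(s'_l)\rangle_{h-1}$. The method has the same $z$ and the same action probabilities at $s$ and $\tilde s$. By (7) at the successors, $\tilde s$ has returns in $(0,1)$. Let

$$q(a)=r(s,a)+\sum_lP(l\mid s,a)\,x(s'_l),\qquad v=\max_aq(a)=V^*(\tilde s).$$

Then $|v-V^*(s)|\le4(h-1)\varepsilon$, so $v\in(4\varepsilon,1-4\varepsilon)$. If $h<H$, obtain $x(s)$ by applying Step 2 to $\tilde s$. If $h=H$, set $x(s)=v$. In both cases $|x(s)-v|\le4\varepsilon$, which gives the first part of (7).

The hypothesis at $\tilde s$ says that $\sum_a\pi(a\mid s)q(a)\ge v-\varepsilon$. Therefore

$$
V^\pi(s)\ \ge\ \sum_a\pi(a\mid s)q(a)-5(h-1)\varepsilon\ \ge\ v-\varepsilon-5(h-1)\varepsilon\ \ge\ x(s)-5h\varepsilon.
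$$

This completes the induction. Combining the two parts of (7) gives $V^\pi(s)\ge V^*(s)-9H\varepsilon$. ∎
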